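\documentclass[a4paper,11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\V}{\mathrm{V}}
\newcommand{\Proj}{\mathcal{P}}

\title{\bf A Short Proof that Network Flows Solve Consistent Linear Equations over Reciprocal, Jointly Connected Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence theorem of Shi, Anderson and Helmke for two network flows. For a consistent equation $\mathbf{z}=\mathbf{H}\mathbf{y}$ and a uniformly jointly strongly connected switching graph with bounded weights, all node states converge to one solution. This holds from every initial value for the ``consensus + projection'' flow, and from initial values satisfying the local equations for the ``projection consensus'' flow. No dwell time is needed. The original theorem also covers bidirectional, infinitely jointly connected graphs. A three-node example shows that this clause is false if the weights of opposite arcs are unrelated. We prove it under a reciprocity condition on the weights, which is weaker than the balance used tacitly in the original proof. A single argument treats both flows, both classes of graphs, and both unique and non-unique solutions, and it invokes no consensus theorem.
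\end{abstract}

\section{Introduction}

Suppose that each node of a network knows one row of a linear equation $\mathbf{z}=\mathbf{H}\y$. To solve the equation, the nodes must agree on a point that lies in all of their hyperplanes. This is a constrained consensus problem \cite{NOP}, and it has been studied in discrete time \cite{MLM} and in continuous time \cite{SJH,AMMH}.

Shi, Anderson and Helmke \cite{SAH} analysed two continuous-time solvers on switching graphs, assuming neither a dwell time nor a positive lower bound on the arc weights. Their main result, Theorems 1--4 of \cite{SAH}, asserts that both flows drive all nodes to a common solution whenever a solution exists. Its proof treats the two flows and two notions of connectivity separately, and it relies on the convergence theories of \cite{SJH,SJ}.

This paper makes the following contributions.
\begin{itemize}
\item We prove the result in two steps. First, reciprocity of the weights, which is automatic for uniformly jointly strongly connected graphs with bounded weights, makes the total dissipation of a trajectory finite. Second, a trajectory with little dissipation left cannot move away from a suitable limit point. The tools are the Cauchy--Schwarz and Gr\"onwall inequalities, the Bolzano--Weierstrass theorem, and elementary facts about linear differential equations.

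\item We show that the bidirectional clause of Theorems 1--4 of \cite{SAH} fails as printed, and we prove it for reciprocal weights. These include symmetric weights, balanced weights, and weights with a bounded ratio between opposite arcs. The clause on directed graphs is proved exactly as stated in \cite{SAH}.
\end{itemize}
The separate least squares results of \cite{SAH}, for inconsistent equations, are not considered here.

Section \ref{sec:problem} describes the model and compares the proof with earlier ones. Section \ref{sec:exact} states and proves the results. Section \ref{sec:example} gives the counterexample, and Section \ref{sec:conclusions} concludes.

\subsection*{Notation and Terminology}

The node set is $\V=\{1,\dots,N\}$, and sums without a stated range run over $\V$. A \emph{cut} is a nonempty proper subset $S\subset\V$, and $S^c$ is its complement. The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. Solutions of differential equations are locally absolutely continuous, and relations involving derivatives hold almost everywhere. Results of \cite{SAH} are quoted from its arXiv version.

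\section{Problem Definition}\label{sec:problem}

\subsection{Linear Equations}

Let $\mathbf{H}\in\mathbb{R}^{N\times m}$ have unit rows $\h_1^\top,\dots,\h_N^\top$, and let $\mathbf{z}\in\mathbb{R}^N$. Node $i$ knows the affine subspace $\A_i=\{\y:\h_i^\top\y=z_i\}$. We assume throughout that the solution set
\[
\A=\A_1\cap\dots\cap\A_N
\]
is nonempty. It may be a point or an unbounded set. Let $\Q_i=\h_i\h_i^\top$ be the orthogonal projector onto the normal space of $\A_i$. The projection $\Proj_i$ onto $\A_i$ satisfies
\begin{equation}\label{eq:proj}
\Proj_i(\mathbf{v})=\mathbf{v}-\Q_i(\mathbf{v}-\y)\qquad\text{for all }\mathbf{v}\in\mathbb{R}^m,\ \y\in\A_i .
\end{equation}

\subsection{Network Communication Structures}

The network is given by locally integrable weights $w_{ij}:[0,\infty)\to[0,\infty)$ with $w_{ii}=0$. The arc $(j,i)$ is present at time $t$ when $w_{ij}(t)>0$. In the notation of \cite{SAH},
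\[
w_{ij}(t)=K\,a_{ij}(t)\,\mathbb{I}_{(j,i)\in\mathrm{E}_{\sigma(t)}},
\]
where $K>0$ is the gain of the first flow below and $K=1$ for the second. Absorbing $K$ only rescales $\delta$ in the next definition. The Weights Assumption of \cite{SAH} makes the $w_{ij}$ bounded.

\begin{definition}[\cite{SAH}]
Let $\delta>0$. Call $(j,i)$ a $\delta$-arc on an interval $I$ if $\int_I w_{ij}\ge\delta$. The network is
\begin{itemize}
\item[(i)] $\delta$-uniformly jointly strongly connected ($\delta$-$\mathsf{UJSC}$) if, for some $T>0$ and every $s\ge0$, the digraph of $\delta$-arcs on $[s,s+T)$ is strongly connected;
\item[(ii)] $\delta$-bidirectionally infinitely jointly connected ($\delta$-$\mathsf{BIJC}$) if opposite arcs are always present together and, for every $s\ge0$, the digraph of $\delta$-arcs on $[s,\infty)$ is strongly connected.
\end{itemize}
\end{definition}

For a cut $S$, let $w_S=\sum_{i\in S,\,j\notin S}w_{ij}$ be the total weight of the arcs entering $S$. The next condition is the approximate reciprocity of \cite{PFT}, written for arbitrary time intervals.

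\begin{definition}
The weights are reciprocal if there are $\kappa>0$ and $C\ge0$ such that
\begin{equation}\label{eq:rec}
\int_s^t w_S\ \le\ \kappa\int_s^t w_{S^c}+C\qquad\text{for all cuts $S$ and all } 0\le s\le t .
\end{equation}
\end{definition}

Condition (\ref{eq:rec}) holds with $C=0$ if $w_{ij}\le\kappa w_{ji}$ for all $i,j$. This covers symmetric weights, and bidirectional graphs whose nonzero weights lie between two positive constants. It also holds for \emph{balanced} weights, meaning $\sum_j w_{ij}=\sum_j w_{ji}$ for all $i$, since then $w_S=w_{S^c}$.

\subsection{Distributed Flows}

Node $i$ has a state $\x_i(t)\in\mathbb{R}^m$. The ``consensus + projection'' flow is
\begin{equation}\label{eq:flow1}
\dot\x_i=\sum_j w_{ij}(t)(\x_j-\x_i)+\Proj_i(\x_i)-\x_i,\qquad \x_i(0)\in\mathbb{R}^m,
\end{equation}
and the ``projection consensus'' flow is
\begin{equation}\label{eq:flow2}
\dot\x_i=\sum_j w_{ij}(t)\big(\Proj_i(\x_j)-\Proj_i(\x_i)\big),\qquad \x_i(0)\in\A_i .
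\end{equation}
The restriction on the initial values in (\ref{eq:flow2}) is the one imposed in \cite{SAH}, and we regard it as part of the flow. Both systems are affine with locally integrable coefficients, so they have unique solutions on $[0,\infty)$.

\subsection{Discussions}

\subsubsection{Relation with Previous Work}

In \cite{SAH}, flow (\ref{eq:flow1}) is handled by adapting the theorems of \cite{SJH} with the methods of \cite{SJ}. Flow (\ref{eq:flow2}) is handled in three appendices, which propagate estimates from node to node and use the angles between the rows. For both flows, the existence of a limit in an unbounded solution set is then deduced from two consensus theorems of \cite{SJ}.

The simplest earlier treatment of such switching graphs known to us is due to Proskurnikov and Cao \cite[Theorem 16]{PC}. It concerns flow (\ref{eq:flow1}), allows general closed convex sets, and gives convergence to their intersection when that intersection is bounded. It combines two theorems on differential inequalities, one for each class of graphs, with a Barbalat-type argument and the robust consensus results of \cite{SJ}. The proof below needs none of these ingredients. The monograph \cite{WS} gives brief arguments for both flows by LaSalle's principle and gradient structure, but for a fixed undirected graph.

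Several ideas in our proof come from earlier work.
\begin{itemize}
\item The differential inequality for squared distances is the starting point of \cite{PC}. Weighting squared distances by a solution of the adjoint equation, that is, by Kolmogorov's absolute probabilities, is the method of Touri and Nedi\'c \cite{TN}. Nedi\'c and Liu \cite{NL} applied it to projected consensus in discrete time.
\item Reciprocity conditions for consensus were developed in \cite{HT,TN,MH}. Lemma \ref{lem:mass} is a finite-horizon form of the sufficiency part of a theorem of Parasnis, Franceschetti and Touri \cite[Theorem 3]{PFT}, who sample the transition matrix and use an induction on substochastic chains. We prove it directly from one scalar differential inequality. Sums over node sets of a given size also play a central role in \cite{HT}.
\item Trapping a trajectory near a limit point is modelled on the classical argument for products of paracontractions \cite{EKN}.
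\end{itemize}
What this paper adds is the direct proof of Lemma \ref{lem:mass} and the trapping estimate (\ref{eq:trap}), in which each node has its own limit point. That estimate gives convergence before agreement is known, and agreement then follows at once.

\subsubsection{Grouping of Rows}

As in \cite{SAH}, a node may hold several rows. Then $\A_i$ is their common solution set, and $\Q_i$ is the orthogonal projector onto their span. Formula (\ref{eq:proj}) and all of Section \ref{sec:exact} apply unchanged.

\section{Exact Solutions}\label{sec:exact}

\subsection{Singleton and Infinite Solution Sets}

The following statement combines Theorems 1--4 of \cite{SAH}.

\begin{theorem}\label{thm:main}
Let $\A\ne\emptyset$ and let the weights be bounded. Suppose that either
\begin{itemize}
\item[(a)] the network is $\delta$-$\mathsf{UJSC}$, or
\item[(b)] the network is $\delta$-$\mathsf{BIJC}$ and the weights are reciprocal.
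\end{itemize}
Then for every trajectory of (\ref{eq:flow1}) or (\ref{eq:flow2}) there is $\y^\flat\in\A$ such that $\lim_{t\to\infty}\x_i(t)=\y^\flat$ for all $i\in\V$.
\end{theorem}

\begin{remark}
Reciprocity in (b) is our only addition to the printed hypotheses of \cite{SAH}. Without it the statement is false, as Section \ref{sec:example} shows. The original proof uses a stronger property: Appendix C of \cite{SAH} cancels a sum of the form $\sum_{i,j}w_{ij}(u_j-u_i)$, and this sum vanishes identically in $u$ only for balanced weights.
\end{remark}

We deduce Theorem \ref{thm:main} from a statement that involves no connectivity assumption.

\begin{theorem}\label{thm:general}
Let $\A\ne\emptyset$ and let the weights be reciprocal. Along (\ref{eq:flow1}) or (\ref{eq:flow2}), each $\x_i(t)$ converges to a point $\bxi_i\in\A_i$, and $\bxi_i=\bxi_j$ whenever $\int_0^\infty w_{ij}=\infty$.
\end{theorem}

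\subsection{Discussion: The Limits}

Let $\Proj_\A$ denote the projection onto $\A$.

\begin{theorem}\label{thm:limit}
Under the hypotheses of Theorem \ref{thm:main}, suppose that constants $\pi_1,\dots,\pi_N$ with sum $1$ satisfy $\sum_j(w_{ij}(t)\pi_i-w_{ji}(t)\pi_j)=0$ for all $i$ and $t$. Then $\y^\flat=\sum_i\pi_i\Proj_\A(\x_i(0))$.
\end{theorem}

For balanced weights one may take $\pi_i=1/N$. For constant weights on a strongly connected digraph one may take the normalized left null vector of the Laplacian. These are the two parts of Theorem 5 of \cite{SAH}.

\subsection{Key Lemmas}

Fix a trajectory of either flow, and let $r_i(t)$ be the distance from $\x_i(t)$ to $\A_i$. The proof of convergence uses the dynamics only through the following identity.

\begin{lemma}\label{lem:identity}
For every $i\in\V$ and every $\y\in\A_i$,
\begin{equation}\label{eq:identity}
\frac{d}{dt}\|\x_i-\y\|^2=2\sum_j w_{ij}\langle\x_i-\y,\ \x_j-\x_i\rangle-2r_i^2 .
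\end{equation}
\end{lemma}
{\it Proof.} By (\ref{eq:proj}), $r_i=\|\Q_i(\x_i-\y)\|$ and $\langle\x_i-\y,\Proj_i(\x_i)-\x_i\rangle=-r_i^2$. This settles flow (\ref{eq:flow1}). Flow (\ref{eq:flow2}) reads $\dot\x_i=(\mathbf{I}-\Q_i)\sum_jw_{ij}(\x_j-\x_i)$, so $\Q_i(\x_i-\y)$ keeps its initial value $0$. Hence $r_i=0$, and the symmetric factor $\mathbf{I}-\Q_i$ drops out of $\langle\x_i-\y,\dot\x_i\rangle$. \hfill$\square$

\medskip

The next lemma concerns the weights alone.

\begin{lemma}\label{lem:mass}
Assume (\ref{eq:rec}) and put $\theta=e^{-C}/(1+\kappa)$. For every $\tau>0$, the solution on $[0,\tau]$ of the adjoint equation
\begin{equation}\label{eq:adjoint}
\dot p_i=\sum_j(w_{ij}p_i-w_{ji}p_j),\qquad p_i(\tau)=1,\qquad i\in\V,
\end{equation}
satisfies $\sum_ip_i=N$ and $p_i\ge\theta^{N-1}$ for all $i$.
\end{lemma}
{\it Proof.} In reversed time, (\ref{eq:adjoint}) is a linear system with nonnegative off-diagonal coefficients, so all $p_i\ge0$. Put $p_S=\sum_{i\in S}p_i$. The terms with both indices in $S$ cancel, which leaves
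\begin{equation}\label{eq:pS}
\dot p_S=\sum_{i\in S,\,j\notin S}(w_{ij}p_i-w_{ji}p_j).
\end{equation}
In particular $p_\V\equiv N$. Starting from $S=\V$, we show by downward induction on $|S|$ that $p_S\ge\theta^{N-|S|}$ on $[0,\tau]$ for every nonempty $S$. Singletons then give the lemma.

Let $S$ be a cut and put $b=\theta^{N-|S|-1}/(1+\kappa)<1$. We must show that $p_S(s)\ge e^{-C}b$ for each $s\in[0,\tau]$, and we may assume $p_S(s)<b$. Since $p_S(\tau)\ge1$, there is a first time $t>s$ with $p_S(t)=b$. On $[s,t]$, the induction hypothesis gives
\[
p_j=p_{S\cup\{j\}}-p_S\ \ge\ (1+\kappa)b-b\ \ge\ \kappa p_S\qquad\text{for all } j\notin S .
\]
Also $p_i\le p_S$ for $i\in S$. Thus (\ref{eq:pS}) yields $\dot p_S\le(w_S-\kappa w_{S^c})\,p_S$ on $[s,t]$. By Gr\"onwall's inequality and (\ref{eq:rec}), $b=p_S(t)\le e^Cp_S(s)$. \hfill$\square$

\medskip

Define the \emph{dissipation} of the trajectory by
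\[
D=\sum_iD_i,\qquad D_i=\sum_jw_{ij}\|\x_j-\x_i\|^2+2r_i^2 .
\]

\begin{lemma}\label{lem:energy}
If $\A\ne\emptyset$ and the weights are reciprocal, then the trajectory is bounded and $\int_0^\infty D<\infty$.
\end{lemma}
{\it Proof.} Fix $\y\in\A$ and put $u_i=\|\x_i-\y\|^2$. Since $2\langle\x_i-\y,\x_j-\x_i\rangle=u_j-u_i-\|\x_j-\x_i\|^2$, identity (\ref{eq:identity}) becomes
\[
\dot u_i=\sum_jw_{ij}(u_j-u_i)-D_i .
\]
Together with (\ref{eq:adjoint}), this gives $\frac{d}{dt}\sum_ip_iu_i=-\sum_ip_iD_i$. Integrating over $[0,\tau]$ and using Lemma \ref{lem:mass}, we obtain
\[
\sum_iu_i(\tau)+\theta^{N-1}\int_0^\tau D\ \le\ \sum_ip_i(0)u_i(0)\ \le\ N\max_iu_i(0).
\]
The right side does not depend on $\tau$. \hfill$\square$

\subsection{Proofs of Statements}

\subsubsection{Proof of Theorem \ref{thm:general}}

By Lemma \ref{lem:energy}, $\sum_ir_i^2$ is integrable, so it tends to zero along some sequence $t_n\to\infty$. The trajectory is bounded, so after passing to a subsequence we have $\x_i(t_n)\to\bxi_i\in\A_i$ for every $i$. Choose $\rho>0$ such that $\|\bxi_i-\bxi_j\|\ge4\rho$ whenever $\bxi_i\ne\bxi_j$, and put
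\[
g(t)=\max_i\|\x_i(t)-\bxi_i\|^2 .
\]
Then $g$ is locally absolutely continuous and $g(t_n)\to0$. We claim that
\begin{equation}\label{eq:trap}
\dot g(t)\le D(t)\qquad\text{for almost every $t$ with } g(t)\le\rho^2 .
\end{equation}

Let $i$ attain the maximum at such a time $t$. The nonnegative function $g-\|\x_i-\bxi_i\|^2$ vanishes at $t$, so its derivative there is zero whenever it exists. Hence, outside a null set of times, $\dot g(t)$ equals the right side of (\ref{eq:identity}) with $\y=\bxi_i$. It therefore suffices to check that
\[
2\langle\x_i-\bxi_i,\ \x_j-\x_i\rangle\le\|\x_j-\x_i\|^2\qquad\text{for every } j .
\]
If $\bxi_j=\bxi_i$, the left side equals $2\langle\x_i-\bxi_i,\x_j-\bxi_j\rangle-2g\le0$. If $\bxi_j\ne\bxi_i$, then $\|\x_j-\x_i\|\ge2\rho\ge2\|\x_i-\bxi_i\|$, and the Cauchy--Schwarz inequality applies. This proves (\ref{eq:trap}).

Given $0<\epsilon<\rho^2$, choose $n$ with $g(t_n)+\int_{t_n}^\infty D<\epsilon$. If there were a first time $t>t_n$ with $g(t)=\epsilon$, integrating (\ref{eq:trap}) over $[t_n,t]$ would give $g(t)<\epsilon$. So $g<\epsilon$ on $[t_n,\infty)$, and therefore $\x_i(t)\to\bxi_i$ for every $i$.

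Finally, if $\bxi_i\ne\bxi_j$, then $4\rho^2w_{ij}\le D$ for all large $t$, and so $\int_0^\infty w_{ij}<\infty$. \hfill$\square$

\subsubsection{Proof of Theorem \ref{thm:main}}

In case (a), let $B$ be a common upper bound for the cut weights $w_S$. Each cut is entered by a $\delta$-arc on every interval of length $T$. Hence $\int_s^tw_{S^c}\ge\delta\big((t-s)/T-1\big)$, and
\[
\int_s^tw_S\ \le\ B(t-s)\ \le\ \frac{BT}{\delta}\int_s^tw_{S^c}+BT .
\]
So the weights are reciprocal in both cases, and Theorem \ref{thm:general} provides limits $\bxi_i\in\A_i$.

In both cases every cut $S$ satisfies $\int_s^\infty w_S\ge\delta$ for all $s$, so $\int_0^\infty w_S=\infty$. By Theorem \ref{thm:general}, the set $\{i:\bxi_i=\bxi_1\}$ therefore cannot be a cut. Hence all limits coincide, and their common value lies in every $\A_i$. \hfill$\square$

\subsubsection{Proof of Theorem \ref{thm:limit}}

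We use the conserved quantity found in \cite{SAH}. The linear part of the affine map $\Proj_\A$ is the orthogonal projector $\boldsymbol{\Pi}$ onto $\ker\mathbf{H}$, and $\boldsymbol{\Pi}\Q_i=0$. By (\ref{eq:proj}), both flows satisfy
\[
\frac{d}{dt}\Proj_\A(\x_i)=\sum_jw_{ij}\big(\Proj_\A(\x_j)-\Proj_\A(\x_i)\big).
\]
The hypothesis on the $\pi_i$ makes $\sum_i\pi_i\Proj_\A(\x_i(t))$ constant, and its limit is $\y^\flat$. \hfill$\square$

\section{A Counterexample}\label{sec:example}

Bidirectionality specifies which arcs are present, but it does not compare their weights. It is well known that one-sided influence can prevent consensus when connectivity is not uniform in time \cite{Moreau}. The following example produces this effect on a fixed bidirectional graph.

\medskip

\noindent{\bf Example 1.} Let $N=3$ and $m\in\{2,3\}$, and let $\mathbf{e}_1,\mathbf{e}_2$ be the first two coordinate vectors. Take $\h_1=\h_2=\mathbf{e}_1$, $\h_3=\mathbf{e}_2$ and $\mathbf{z}=0$. The solution set is a point for $m=2$ and a line for $m=3$. On the path with edges $\{1,2\}$ and $\{2,3\}$, put
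\[
w_{21}=1,\qquad w_{12}=w_{23}=w_{32}=\alpha(t):=\frac1{t+2}.
\]
These weights are positive, continuous and bounded, and their integrals diverge. So the network satisfies the Weights Assumption of \cite{SAH} and is $\delta$-$\mathsf{BIJC}$ for every $\delta>0$.

Start from $\x_1(0)=\x_2(0)=\mathbf{e}_2$ and $\x_3(0)=0$, so that $\x_i(0)\in\A_i$. Along both flows $\x_i=q_i\mathbf{e}_2$, where
\[
\dot q_1=\alpha(q_2-q_1),\qquad \dot q_2=q_1-q_2+\alpha(q_3-q_2).
\]
The third equation is $\dot q_3=\alpha(q_2-q_3)-q_3$ for (\ref{eq:flow1}) and $\dot q_3=0$ for (\ref{eq:flow2}). In either case the cube $[0,1]^3$ is positively invariant. Thus $d=q_1-q_2$ satisfies $\dot d\le-(1+\alpha)d+\alpha$. Since $\dot\alpha=-\alpha^2$, this can be written as
\[
\frac{d}{dt}(d-\alpha)\le-(1+\alpha)(d-\alpha).
\]
As $d(0)<\alpha(0)$, we get $d\le\alpha$ for all $t$. Consequently $\dot q_1\ge-\alpha^2$ and
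\[
q_1(t)\ \ge\ 1-\int_0^\infty\frac{ds}{(s+2)^2}\ =\ \frac12 .
\]
Every solution of the linear equation has second coordinate $0$, so $\x_1(t)$ stays at distance at least $1/2$ from $\A$. The $\delta$-$\mathsf{BIJC}$ clause of each of Theorems 1--4 of \cite{SAH} therefore needs an additional hypothesis on the weights.

\section{Conclusions}\label{sec:conclusions}

For a consistent equation and reciprocal weights, both flows have finite total dissipation, and this forces each node to converge to a solution of its own equation. Connectivity then makes the limits equal. This proves the convergence theorem of \cite{SAH} as stated for $\delta$-$\mathsf{UJSC}$ graphs. For $\delta$-$\mathsf{BIJC}$ graphs it proves the theorem under reciprocity, a hypothesis that cannot simply be dropped. The argument selects a limit point by compactness, so it gives no rate of convergence.

\begin{thebibliography}{99}

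\bibitem{SAH} G. Shi, B. D. O. Anderson and U. Helmke, ``Network flows that solve linear equations,'' {\it IEEE Trans. Automat. Control}, vol. 62, 2017. arXiv:1510.05176.

\bibitem{NOP} A. Nedi\'c, A. Ozdaglar and P. A. Parrilo, ``Constrained consensus and optimization in multi-agent networks,'' {\it IEEE Trans. Automat. Control}, vol. 55, 2010.

\bibitem{MLM} S. Mou, J. Liu and A. S. Morse, ``A distributed algorithm for solving a linear algebraic equation,'' {\it IEEE Trans. Automat. Control}, vol. 60, 2015. arXiv:1503.00808.

\bibitem{SJH} G. Shi, K. H. Johansson and Y. Hong, ``Reaching an optimal consensus: dynamical systems that compute intersections of convex sets,'' {\it IEEE Trans. Automat. Control}, vol. 58, 2013.

\bibitem{AMMH} B. D. O. Anderson, S. Mou, A. S. Morse and U. Helmke, ``Decentralized gradient algorithm for solution of a linear equation,'' arXiv:1509.04538, 2015.

\bibitem{SJ} G. Shi and K. H. Johansson, ``Robust consensus for continuous-time multiagent dynamics,'' {\it SIAM J. Control Optim.}, vol. 51, 2013.

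\bibitem{PFT} R. Parasnis, M. Franceschetti and B. Touri, ``Towards a Perron--Frobenius theorem for strongly aperiodic stochastic chains,'' arXiv:2204.00573, 2022.

\bibitem{PC} A. V. Proskurnikov and M. Cao, ``Differential inequalities in multi-agent coordination and opinion dynamics modeling,'' {\it Automatica}, vol. 85, 2017. arXiv:1610.03373.

\bibitem{WS} L. Wang and G. Shi, {\it Distributed Flow Computing}, arXiv:2612.34330, 2026.

\bibitem{TN} B. Touri and A. Nedi\'c, ``Product of random stochastic matrices,'' {\it IEEE Trans. Automat. Control}, vol. 59, 2014.

\bibitem{NL} A. Nedi\'c and J. Liu, ``Lyapunov approach to consensus problems,'' arXiv:1407.7585, 2014.

\bibitem{HT} J. M. Hendrickx and J. N. Tsitsiklis, ``Convergence of type-symmetric and cut-balanced consensus seeking systems,'' {\it IEEE Trans. Automat. Control}, vol. 58, 2013.

\bibitem{MH} S. Martin and J. M. Hendrickx, ``Continuous-time consensus under non-instantaneous reciprocity,'' {\it IEEE Trans. Automat. Control}, vol. 61, 2016. arXiv:1409.8332.

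\bibitem{EKN} L. Elsner, I. Koltracht and M. Neumann, ``Convergence of sequential and asynchronous nonlinear paracontractions,'' {\it Numer. Math.}, vol. 62, 1992.

\bibitem{Moreau} L. Moreau, ``Stability of multiagent systems with time-dependent communication links,'' {\it IEEE Trans. Automat. Control}, vol. 50, 2005.

\end{thebibliography}

\end{document}
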